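# STABILITY OF THE "SINGLE RING THEOREM" UNDER PERTURBATIONS THAT BREAK BI-UNITARY INVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** According to the "Single Ring" theorem, the eigenvalues of a large bi-unitarily invariant random matrix fill a disk or an annulus. We show that exact invariance is not needed. Let $\phi=UT$, where $T$ is any deterministic matrix of bounded norm and the unitary $U$ has density $e^{-NF}$, with $F$ invariant under a global phase. If the Hessian of $F$ has norm at most $10^{-3}$, every large $N$ limit point of the eigenvalue distribution fills one, possibly degenerate, disk or annulus. We bound its density from below and confine its radii. The threshold is independent of $T$ and cannot be raised above $2$. It follows that, for every confining polynomial potential $V(\phi^\dagger\phi)$, the theorem survives the addition of any sufficiently small phase-invariant polynomial of no higher degree. For a sextic potential with deep wells, perturbed by $[\phi,\phi^\dagger]^2$, we prove that both a single ring phase and a split phase occur.

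## 1 Introduction

The spectra of large non-hermitean random matrices obey constraints which have no hermitean counterpart. A well known one concerns complex $N\times N$ matrices with distribution

$$P(\phi)=Z^{-1}e^{-N\,{\rm tr}V(\phi^\dagger\phi)}.\tag{1.1}$$

A potential with many wells can split the spectrum of $\phi^\dagger\phi$ into many segments. Nevertheless, Feinberg and Zee [1] found that the eigenvalues of $\phi$ always fill one disk or one annulus. Feinberg, Scalettar and Zee [2] tested this "Single Ring" theorem numerically, and expressed the radii through the moments $\langle\sigma^k\rangle=\frac1N{\rm tr}(\phi^\dagger\phi)^k$ at large $N$:

$$R_{out}^2=\langle\sigma\rangle,\qquad R_{in}^{-2}=\langle\sigma^{-1}\rangle.\tag{1.2}$$

Haagerup and Larsen [3] obtained the same law in free probability. Guionnet, Krishnapur and Zeitouni [4] proved convergence to it, for (1.1) and for a class of matrices with prescribed singular values. Later work weakened their hypotheses [5], excluded outliers [6], reached local scales [7] and allowed additive deformations [8]. All these proofs use a representation $UT$ with $U$ Haar distributed, which gives a closed equation for the Green's function. A closed equation also yields a disk for many centered matrices with correlated entries [9].

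Is the single ring an accident of this solvability? Feinberg, Riser, Scalettar and Zee [10] recently added $g[\phi,\phi^\dagger]^2$ to the potential. Their simulations show the ring breaking at a small positive $g$, and they appeal to continuity for its survival at smaller $g$. However, continuity of the eigenvalue distribution does not exclude thin gaps. We exclude them here, for a general class of perturbations and without solving the model.

Let $U$ have the law

$$d\mu(U)=Z^{-1}e^{-NF(U)}dU,\qquad F(e^{i\theta}U)=F(U),\tag{1.3}$$

where $dU$ is Haar measure on $U(N)$ and $F$ is real and smooth. We assume that for some $\kappa>0$, all $U$ and all anti-hermitean $K$,

$$\Big|\frac{d^2}{dt^2}F(Ue^{tK})\Big|\le\kappa\,{\rm tr}K^\dagger K.\tag{1.4}$$

We assume no trace structure and no invariance under conjugation. The exponent $NF$ may vary by an amount of order $N^2$, so it can change the limiting density. As in [2], $\gamma(r)$ denotes the mass of the disk of radius $r$, and $\rho(r)=\gamma'(r)/r$ is the radial density.

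**Theorem 1.** *Let $\phi=UT$, where $T=T_N$ is deterministic with $\|T\|\le\Lambda$, and $F=F_N$ satisfies (1.3) and (1.4) with $\kappa\le10^{-3}$. Pass to any subsequence on which the averaged eigenvalue distribution converges. Then the empirical distribution converges in probability to the same rotationally invariant limit, and*

$$d\gamma(r)\ \ge\ \frac{c}{\Lambda^2}\,\gamma(r)\big(1-\gamma(r)\big)\,r\,dr\tag{1.5}$$

*as measures on $(0,\infty)$, with an absolute constant $c>0$. The support of the limit is exactly a set $\{R_{in}\le|z|\le R_{out}\}$ with $0\le R_{in}\le R_{out}$, and*

$$R_{out}^2\le e^{56\kappa}\liminf\langle\sigma\rangle,\qquad R_{in}^{-2}\le e^{56\kappa}\liminf\langle\sigma^{-1}\rangle.\tag{1.6}$$

The Haar case is $F=0$. Since the threshold does not depend on $T$, the next result needs no regularity of the singular value distribution. It covers multi-cut potentials, and also the disk-annulus transition point itself.

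**Theorem 2.** *Let $V$ be a real polynomial of degree $d\ge1$ with positive leading coefficient. Let $W(\phi,\phi^\dagger)$ be a self-adjoint polynomial of degree at most $2d$, each monomial of which contains $\phi$ and $\phi^\dagger$ equally often. There are $\epsilon_0,\Lambda>0$ such that, for $|\epsilon|\le\epsilon_0$, the ensemble*

$$P(\phi)=Z^{-1}e^{-N\,{\rm tr}[V(\phi^\dagger\phi)+\epsilon W(\phi,\phi^\dagger)]}\tag{1.7}$$

*has the following properties. Every subsequential limit in law of the empirical eigenvalue distribution is almost surely rotationally invariant, satisfies (1.5), and has one disk or annulus as its support. The support of every limit point of the averaged distribution is also one disk or annulus.*

Some smallness is necessary in both theorems.

**Theorem 3.** *(a) For every $\kappa>2$ and even $N$ there are $F$ satisfying (1.3), (1.4) and $T$ with $\|T\|=1$ such that, with probability tending to one, a fixed annulus contains no eigenvalue of $UT$ and has $N/2$ eigenvalues on each side.*

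*(b) Take $V(x)=\beta x(1-x)^2$ and $\epsilon W=g[\phi,\phi^\dagger]^2$ in (1.7). There is an absolute $g_1$ such that for $g\ge g_1$ and $\beta\ge\beta_1(g)$, with probability tending to one, the annulus $\frac14\le|z|\le\frac12$ contains no eigenvalue and has at least $N/6$ eigenvalues on each side.*

Thus the ring in the model of [10] cannot break at arbitrarily small coupling, while for the potentials in (b) it does break. We do not prove uniqueness of the limit. Nor do we determine the best threshold, the exact radii or the boundary values of $\rho$ for $F\ne0$.

The mechanism is topological. In a gap, the Green's function would be so small that the phase of $\det(z-\phi)$ advances at the constant rate $\gamma$ along typical short loops in $U(N)$. Since the loops close, $\gamma$ must be an integer. This is akin to deducing connected spectra from the absence of projections in operator algebras [11]. Those results concern the spectrum of a limiting operator, which in the non-normal case can be larger than the support of the eigenvalue distribution.

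The plan of the paper is the following. Section 2 sets up the hermitization. Section 3 bounds the Green's function by the density of eigenvalues. Section 4 proves Theorem 1, and Section 5 proves Theorems 2 and 3. The Appendix constructs the change of variables that supplies the loops.

## 2 Hermitization in Non-Invariant Ensembles

We begin with notation. We write $\tau=\frac1N{\rm tr}$ and $\|X\|_2^2={\rm tr}X^\dagger X$, and take $N\ge2$. In Sections 2–4 we assume $\kappa\le10^{-3}$, and $c,C$ without subscripts are absolute constants.

Let $\mathfrak u$ be the anti-hermitean matrices, with $\langle A,K\rangle={\rm tr}A^\dagger K$. An orthonormal basis $A_a$ satisfies

$$\sum_aA_aXA_a=-({\rm tr}X)\,1.\tag{2.1}$$

Put $\partial_Kf(U)=\frac d{dt}f(Ue^{tK})|_{t=0}$, extended complex linearly in $K$, and $\partial_a=\partial_{A_a}$, $\Delta=\sum\partial_a^2$. Let $\xi=\sum A_a\partial_aF$ be the gradient of $F$, and let $h$ be the symmetric operator on $\mathfrak u$ with $\langle K,hK\rangle=\partial_K^2F$. Then

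$$\partial_A\partial_KF=\big\langle A,\,hK+\tfrac12[K,\xi]\big\rangle,\qquad\|\xi\|\le\tfrac\pi2\kappa,\qquad\|\partial_K\xi\|_2\le3\kappa\|K\|_2.\tag{2.2}$$

The identity follows from $[\partial_A,\partial_K]=\partial_{[A,K]}$. For a unit vector $b$, the function $\theta\mapsto F(Ue^{i\theta bb^\dagger})$ has period $2\pi$ and second derivative bounded by $\kappa$. Its first derivative is therefore bounded by $\pi\kappa/2$, which gives the second statement. The third follows from the first two.

The following lemma is proved in the Appendix.

**Lemma 1.** *There is a diffeomorphism $\Psi$ of $U(N)$ which carries Haar measure to $\mu$, satisfies $\Psi(e^{i\theta}U)=e^{i\theta}\Psi(U)$, is $e^{28\kappa}$-Lipschitz, and obeys $\|\Psi(U)-U\|\le44\kappa$.*

Recall that the eigenvalues of $-\Delta$ are $\sum\ell_i^2+\sum_{i<j}(\ell_i-\ell_j)$, with integers $\ell_1\ge\dots\ge\ell_N$. The eigenfunctions have charge $k=\sum\ell_i$, meaning $f(e^{i\theta}U)=e^{ik\theta}f(U)$. Every nonzero eigenvalue is at least $N$. In charge $1\le k\le N$ the least is $k(N-k+1)$. Composing with $\Psi$, we obtain for averages $\mathbb E$ over $\mu$

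$${\rm Var}f\le\frac{e^{56\kappa}}N\mathbb E|\nabla f|^2,\qquad\mathbb E|f|^2\le\frac{e^{56\kappa}\,\mathbb E|\nabla f|^2}{k(N-k+1)}\quad(f\text{ of charge }k).\tag{2.3}$$

The map $U\mapsto U^\dagger$ preserves our assumptions, so we may take $\phi=U^\dagger T$. For $z\ne0$ put

$$S=T/z,\quad R=U-S,\quad G=R^{-1},\quad H=R^\dagger R+\eta^2,\quad L_\eta=\tfrac12\tau\log H.$$

The logarithmic potential of the empirical eigenvalue distribution $\nu_N$ is $u(z)=\log|z|+L_0$. Write $\bar u=\mathbb Eu$ and $\bar\nu_N=\mathbb E\nu_N$. By (1.3) both are rotationally invariant. The integrated density of $\bar\nu_N$ is $\gamma_N(r)=r\partial_r\bar u$ for almost every $r$.

**Lemma 2.** *For all $z\ne0$ and $0<\eta\le1$ we have $0\le\mathbb E(L_\eta-L_0)\le2\sqrt\eta$.*

*Proof.* As in [4], we use a Schwinger–Dyson identity. Let $y=\tau(H^{-1}R^\dagger U)$. We have $\partial_KH=R^\dagger UK-KU^\dagger R$ and $\Delta H=N(2-R^\dagger U-U^\dagger R)$. With (2.1) these give

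$$\partial_KL_\eta={\rm Re}\,\tau(H^{-1}R^\dagger UK),\qquad\tfrac1N\Delta L_\eta=(\partial_\eta L_\eta)^2+{\rm Re}(y^2-y)\tag{2.4}$$

for $K\in\mathfrak u$. Integration by parts gives $\frac1N\mathbb E\Delta L_\eta=\mathbb E\langle\xi,\nabla L_\eta\rangle$. This is at most $1/2\eta$, because $\|H^{-1}R^\dagger\|\le1/2\eta$. Also ${\rm Re}(y-y^2)\le\frac14+({\rm Im}\,y)^2$, and $-{\rm Im}\,y$ is the derivative of $L_\eta$ along $\theta\mapsto e^{i\theta}U$.

To bound this derivative, consider

$$\det\big[(w^{-1}U^\dagger-S^\dagger)(wU-S)+\eta^2\big].$$

This Laurent polynomial is positive on $|w|=1$. By the Fejér–Riesz theorem it equals a constant times $\prod_{j\le N}|1-a_jw|^2$ there, with $|a_j|<1$. At a zero $w=1/a_j$, take a unit null vector $e$ and put $\ell=\|(wU-S)e\|$. Then $\ell^2+\eta^2\le|w^{-1}-\bar w|\,\ell$, so $|a_j|^{-1}-|a_j|\ge2\eta$.

The mean square of $\partial_\theta\log|1-a_je^{i\theta}|$ is therefore $\frac12|a_j|^2/(1-|a_j|^2)\le1/4\eta$. Phase invariance now gives $\mathbb E({\rm Im}\,y)^2\le1/4\eta$. Hence $\mathbb E(\partial_\eta L_\eta)^2\le1/\eta$, and integration in $\eta$ finishes the proof. ∎

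By (2.3) and (2.4), $L_\eta$ has standard deviation at most $1/N\eta$. Also $L_\eta-L_0\ge\frac1{2N}\log(1+\eta^2\|G\|^2)$. Lemma 2 with $\eta=N^{-2/3}$ and with $\eta=N^{-2}$ gives, respectively,

$$\mathbb E|u(z)-\bar u(z)|\le5N^{-1/3},\qquad\mathbb E\log(1+\|G\|)\le C\log N.\tag{2.5}$$

In particular $\nu_N-\bar\nu_N\to0$ weakly in probability.

The Laplacian of $u-\bar u$ in $z$ has total variation at most $4\pi$. Mollifying at scale $\delta$ thus changes its gradient by at most $C\delta$ in $L^1$. On a compact set $\mathcal K$, the mollified gradient has mean $L^1$ norm at most $C_{\mathcal K}N^{-1/3}/\delta$. Choosing $\delta=N^{-1/6}$, we get

$$\mathbb E\int_{\mathcal K}|\nabla_z(u-\bar u)|\,d^2z\le C_{\mathcal K}N^{-1/6}.\tag{2.6}$$

Finally, let $\bar u'$ be the averaged potential for $F=0$ and another matrix $T'$. Coupling the two unitaries by $\Psi$ and using Lemma 2 for both gives

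$$|\bar u(z)-\bar u'(z)|\le2\sqrt\eta+\frac1{2\eta}\Big(44\kappa+\frac{\|T-T'\|_2}{|z|\sqrt N}\Big),\qquad0<\eta\le1.\tag{2.7}$$

## 3 Condition Numbers and the Size of the Green's Function

### 3.1 The Overlap of Left and Right Eigenvectors

In this subsection $S$ is any matrix for which $D=S^\dagger S-1$ is invertible, and $s=1+\|S\|$. If $U-S$ is singular, choose unit vectors with

$$(U-S)m=0,\qquad v^\dagger(U-S)=0,\qquad x=U^\dagger v=S^\dagger v.$$

The vectors $x$ and $m$ are never parallel, since otherwise $Dm=0$. At a point of corank $j$, the $j$-dimensional spaces spanned by the possible $x$ and the possible $m$ thus meet only in $0$. In terms of their bases, $K\mapsto(x_i^\dagger Km_l)$ then maps $\mathfrak u$ onto $\mathbb C^{j\times j}$. Hence the points of corank $j$ form a submanifold of real codimension $2j^2$.

On the manifold $\mathcal Z$ of corank one, define the measure

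$$\varpi=\delta^{(2)}\big(\det(U-S)\big)\,\|{\rm adj}(U-S)\|_2^2\,d\mu.$$

The delta function stands for surface measure divided by the Jacobian. On $\mathcal Z$ the adjugate is a multiple of $mv^\dagger$, and the Jacobian of $K\mapsto x^\dagger Km$ is bounded below by compactness. A compact real algebraic set has finite volume, so $\varpi$ is finite.

**Lemma 3.** $\ \varpi(1)\le5Ns^2\,\varpi(|x^\dagger m|^2)$.

The number $|x^\dagger m|^{-1}$ is the condition number of the eigenvalue $1$ of $U^\dagger S$. That its square is of order $N$ is familiar in invariant ensembles [14]. Our proof is of Cramér–Rao type.

*Proof.* Put

$$M=1-S^\dagger U,\quad q=Dm,\quad p=M^\dagger x=U^\dagger(1-SS^\dagger)v,\quad Q=\|q\|^2,\quad P=\|p\|^2.$$

Both $P$ and $Q$ are bounded away from zero, $P$ depends only on $v$, and $Mx=0$.

*A. Flows that preserve $\mathcal Z$.* For $B\in\mathfrak u$ let $X_B$ be the vector field

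$$\dot U=-UM^\dagger BM=-(U-S)BM.$$

Along its flow $U_t-S=(U-S)\Gamma_t$, where $\dot\Gamma=-\Gamma BM$ and $\Gamma_0=1$. So $\mathcal Z$, $v$ and $x$ are preserved. The unnormalized null vector $m_t=\Gamma_t^{-1}m$ evolves by

$$X_Bm=-Bq,\qquad X_Bm^\dagger=q^\dagger B.\tag{3.1}$$

The factors $|\det\Gamma_t|^2$ from the delta function and the adjugate cancel, so their product is multiplied by $\|m_t\|^2$.

By (2.1), the Haar divergence of $X_B$ is $N\,{\rm tr}B(M^\dagger-M)$. Its divergence with respect to $\mu$ is therefore $N\,{\rm tr}B\Xi$, where

$$\Xi=M^\dagger-M-M\xi M^\dagger=-\Xi^\dagger.$$

Let $f=m^\dagger A(U,v)m$, with $A$ smooth and independent of the phase of $v$. Change variables by the flow in $\varpi(f)$. The factor $\|m_t\|^2$ exactly undoes the normalization of $m_t$. Differentiating at $t=0$, we find

$$\varpi\big(X_Bf+Nf\,{\rm tr}B\Xi\big)=0,\tag{3.2}$$

where $X_B$ acts on $m$ by the linear rule (3.1). We extend (3.1) and (3.2) complex linearly in $B$. Since $v$ is constant along the flows, $B$ may depend on $v$, provided the product $fB$ is independent of its phase.

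*B. Two identities.* Put

$$w=({\rm tr}D)x+N\Xi x=({\rm tr}D)x+N(1-M\xi)p.$$

Let $e_j$ be the standard basis. In (3.2) take $B=xe_j^\dagger$ and $f=P^{-1}\bar q_j\,x^\dagger m$. Then $X_B\bar q_j=(q^\dagger x)D_{jj}$ and $X_B(x^\dagger m)=-q_j$. Summing over $j$ gives

$$\varpi(Q/P)=\varpi\big(P^{-1}(x^\dagger m)(q^\dagger w)\big).\tag{3.3}$$

Next take $B=e_jx^\dagger$ and $f=P^{-2}q_j\,q^\dagger w$. Now $\sum_j(X_Bq_j+Nq_j{\rm tr}B\Xi)=-w^\dagger q$, and so

$$\varpi\big(P^{-2}|q^\dagger w|^2\big)=\varpi\big(P^{-2}[\,Q\,x^\dagger Dw+q^\dagger\partial_Kw\,]\big).\tag{3.4}$$

Here $K=-(M^\dagger q)p^\dagger$, and the derivative is taken at fixed $v$.

*C. Estimates.* We have $Dx=-S^\dagger Up$, so $\|Dx\|\le s\sqrt P$. Also $Sx=v-Up$ and $v^\dagger Up=(Mx)^\dagger x=0$, so $x^\dagger Dx=P$. Since $|{\rm tr}D|\le Ns^2$ and $\|M\|\le s$, it follows that $|x^\dagger Dw|\le3Ns^2P$.

Further, $\partial_Kp=-Kp$, $\partial_KM=-S^\dagger UK$ and $\|K\|_2\le s\sqrt{PQ}$. With (2.2) this gives $\|\partial_Kw\|\le2Ns\sqrt P\,\|K\|_2$, and hence $|q^\dagger\partial_Kw|\le2Ns^2PQ$.

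Thus (3.4) is at most $5Ns^2\varpi(Q/P)$. The Cauchy–Schwarz inequality in (3.3) yields

$$\varpi(Q/P)\le5Ns^2\,\varpi(|x^\dagger m|^2).$$

The substitution $(U,S)\to(U^\dagger,S^\dagger)$ exchanges $m$ with $v$ and $P$ with $Q$. It preserves our assumptions and the quantity $|x^\dagger m|=|v^\dagger Um|$. So $\varpi(P/Q)$ obeys the same bound, and $P/Q+Q/P\ge2$ proves the lemma. ∎

### 3.2 Averaging over Rank One Perturbations

We return to $S=T/z$, and define

$$Y=\frac{\|G\|_2}N,\qquad\Phi(y)=\frac{y^6}{(1+y)^5}.$$

On $[0,\infty)$ the function $\Phi$ is increasing, convex, $1$-Lipschitz and comparable to $\min(y,y^6)$.

**Lemma 4.** *For smooth $\chi\ge0$ with compact support in $0<|z|<\Lambda$,*

$$\int\chi\,\mathbb E\Phi(Y)\,d^2z\le C\Lambda^2\int\chi\,d\bar\nu_N+C_{\chi,\Lambda}\frac{\log N}N.$$

*Proof.* We combine two standard devices, spectral averaging and testing an inverse on random vectors [15]. Let $a,b$ be independent uniform unit vectors, $\zeta(z)=a^\dagger Gb$, and $S_t=S+tba^\dagger$ for $t\in\mathbb C$. Then $\det(U-S_t)=(1-t\zeta)\det R$. At $t=1/\zeta$ the adjugate of $U-S_t$ is $\zeta^{-1}\det R\cdot Gba^\dagger G$. So the measure $\varpi$ belonging to $S_t$ is

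$$\delta^{(2)}(t-1/\zeta)\,|\zeta|^{-4}\|Gb\|^2\|G^\dagger a\|^2\,d\mu,\qquad m\parallel Gb,\quad v\parallel G^\dagger a.\tag{3.5}$$

Two exceptional sets can be ignored for almost all $(z,a,b)$. First, for $t\ne0$, (3.5) omits only points where $\det R=a^\dagger({\rm adj}R)b=0$. These have zero $(N^2-2)$-dimensional measure, by Fubini's theorem and the codimension count above. Second, Lemma 3 requires $\det(S_t^\dagger S_t-1)\ne0$. At $t=1/\zeta(z)$ this determinant is real analytic in $z$ outside a finite set. It is nonzero for large $z$ whenever $0<|a^\dagger U^\dagger b|<1$. Hence it is nonzero almost everywhere.

Apply Lemma 3 to $S_t$, using $1+\|S_t\|\le s(1+|t|)$, and integrate against $|t|^{-1}(1+|t|)^{-5}d^2t$. The coarea formula gives

$$\mathbb E\frac{|\zeta|^2\|Gb\|^2\|G^\dagger a\|^2}{(1+|\zeta|)^5}\le5Ns^2\,\mathbb E\frac{|a^\dagger GUGb|^2}{(1+|\zeta|)^3}.\tag{3.6}$$

Call the numerator on the left $J$, and average it over $a,b$ at fixed $U$. For $A\ge0$, the mean of $(b^\dagger Ab)\,bb^\dagger$ is $(A+{\rm tr}A)/(N(N+1))$. This gives $\mathbb E_{a,b}J\ge N^2Y^6/4$.

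Each fixed $L^k$ norm of $\zeta$ is $O(Y)$, and those of $\|Gb\|$ and $\|G^\dagger a\|$ are $O(\sqrt NY)$. So $\mathbb E_{a,b}J|\zeta|\le CN^2Y^7$. Jensen's inequality with weight $J$ now shows that the averaged left side of (3.6) is at least $cN^2\,\mathbb E\Phi(Y)$.

On the right, $a^\dagger GUGb=\zeta-z\zeta'$ and $s\le2\Lambda/|z|$. Including $a,b$ in the average, we obtain

$$\mathbb E\Phi(Y)\le\frac{C\Lambda^2}N\,\mathbb E\Big[\frac{|\zeta'|^2}{(1+|\zeta|)^3}+\frac1{|z|^2}\Big].\tag{3.7}$$

The last step follows the Ahlfors–Shimizu form of Jensen's formula. Put $\psi(r)=\frac12\big[\log(1+r)-\frac r{1+r}\big]$, so that $(r\psi')'/r=(1+r)^{-3}$. The distributional Laplacian of $\psi(|\zeta(z)|)$ is $|\zeta'|^2(1+|\zeta|)^{-3}$, minus a point mass $\pi k$ at each pole of order $k$. A pole is an eigenvalue of $\phi$ of multiplicity at least $k$. Therefore

$$\int\frac{\chi\,|\zeta'|^2}{(1+|\zeta|)^3}\,d^2z\le\pi N\int\chi\,d\nu_N+\frac12\int|\Delta_z\chi|\log(1+\|G\|)\,d^2z.$$

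Insert this in (3.7) and use (2.5). ∎

## 4 The Single Ring and Its Boundaries

### 4.1 Winding Numbers

Fix $z$ with $0<r=|z|<\Lambda$, such that $r$ is not a singular value of $T$ and $\mathbb EY<\infty$. By Lemma 4, almost every $z$ in this disk qualifies. Write $U=\Psi(U_0)$ with $U_0$ Haar distributed, and put $f(U_0)=\det(\Psi(U_0)-S)$. Where $f\ne0$, define a hermitean matrix $\Omega(U_0)$ by

$$\partial_{iA}\arg f={\rm tr}\,\Omega A\qquad(A\text{ hermitean}).$$

We have $\partial_K\log\det R={\rm tr}\,GUK$. Since $\Psi$ is Lipschitz and commutes with phases,

$$\|\Omega\|_2\le2NY,\qquad\tau\Omega={\rm Re}\,\tau(GU)=r\partial_ru.\tag{4.1}$$

Let $b$ be an independent uniform unit vector, and consider the loop $U_0e^{i\theta bb^\dagger}$, $0\le\theta\le2\pi$. The zeros of $f$ have codimension at least two, so the loop avoids them almost surely. The winding number

$$n=\frac1{2\pi}\int_0^{2\pi}b^\dagger\,\Omega\big(U_0e^{i\theta bb^\dagger}\big)\,b\;d\theta$$

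is an integer. For each $\theta$ the integrand has the law of $b^\dagger\Omega(U_0)b$. Hence $\mathbb En=\mathbb E\tau\Omega=\gamma_N(r)$.

If $\gamma_N\le\frac12$, integrality and convexity give $\Phi(|n-\gamma_N|)\ge\Phi(\frac12)\max(n,0)$. If $\gamma_N>\frac12$, the same holds with $1-n$ on the right. Taking means and using Jensen's inequality in $\theta$, we get

$$\Phi(\tfrac12)\,\gamma_N(1-\gamma_N)\le\mathbb E\Phi(|n-\gamma_N|)\le\mathbb E\Phi(|b^\dagger\Omega b-\gamma_N|).\tag{4.2}$$

At fixed $U_0$, the centered quadratic form $b^\dagger\Omega b-\tau\Omega$ has $L^6$ norm at most $C\|\Omega\|_2/N\le2CY$. The mean of $\Phi$ of its modulus is thus at most $C\Phi(Y)$. As $\Phi$ is $1$-Lipschitz, (4.1) and (4.2) give

$$c\,\gamma_N(1-\gamma_N)\le\mathbb E\Phi(Y)+\mathbb E|r\partial_r(u-\bar u)|.$$

Integrate against a radial $\chi$ and use Lemma 4 and (2.6). The result is the finite $N$ inequality

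$$\int\chi\,d\gamma_N\ge\frac c{\Lambda^2}\int\chi\,\gamma_N(1-\gamma_N)\,r\,dr-C_{\chi,\Lambda}N^{-1/6}.\tag{4.3}$$

Letting $N\to\infty$ proves (1.5) on $(0,\Lambda)$. For $r\ge\Lambda$ its right side vanishes.

Put $R_{in}=\inf\{r\ge0:\gamma(r)>0\}$ and $R_{out}=\inf\{r\ge0:\gamma(r)=1\}$. Between these radii $0<\gamma<1$, so by (1.5) every interval there carries positive mass. The support is therefore the whole ring. Convergence of the empirical distribution follows from (2.5).

### 4.2 The Radii

It remains to prove (1.6). We return to $\phi=UT$. Let $E_k$ be the $k$th elementary symmetric function of its eigenvalues. It is a homogeneous polynomial of degree $k$ in the entries of $U$.

For a holomorphic polynomial $f$ we have $|\nabla f|^2=\sum_{i,j}|\partial f/\partial U_{ij}|^2$, and each such derivative lowers the charge by one. We may therefore apply the second inequality in (2.3) $k$ times. The denominators multiply to $k!^2\binom Nk$. By the Cauchy–Binet formula, the squared moduli of all ordered $k$th derivatives of $E_k$ add up to $k!^2e_k(\sigma)$. Here $e_k(\sigma)$ is the elementary symmetric function of the eigenvalues of $T^\dagger T$. With Maclaurin's inequality,

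$$\mathbb E|E_k|^2\le e^{56\kappa k}\binom Nk^{-1}e_k(\sigma)\le r^{2k},\qquad r^2=e^{56\kappa}\langle\sigma\rangle.$$

Jensen's formula for $\det(1-\phi/z)$ on $|z|=r$ now bounds the eigenvalues $\lambda_i$ of $\phi$:

$$\mathbb E\sum_i\log^+\frac{|\lambda_i|}r\le\frac12\log\sum_{k=0}^N\frac{\mathbb E|E_k|^2}{r^{2k}}\le\frac12\log(N+1).$$

This proves the bound on $R_{out}$. The argument did not use $\Lambda$, so applying it to $U^\dagger T^{-1}$ proves the bound on $R_{in}$. (For singular $T$ we read $\langle\sigma^{-1}\rangle=\infty$.) Theorem 1 is proved. ∎

## 5 Polynomial Ensembles and the Breaking of the Ring

By the singular value decomposition, a matrix drawn from (1.7) is unitarily equivalent to $UT$, with $T={\rm diag}(\sqrt{\sigma_i})$ and joint density

$$\prod_{i<j}(\sigma_i-\sigma_j)^2\;e^{-N\sum V(\sigma_i)-N\epsilon\,{\rm tr}W(UT,\,TU^\dagger)}\,d\sigma\,dU.$$

We shall repeatedly bound the probability of a configuration by moving one particle into an interval $I$ with $|I|\le1$. Jensen's inequality controls the Vandermonde factor: for any $n\le N$ real points $y_j$,

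$$\frac1{|I|}\int_I\prod_j(y-y_j)^2dy\ge\Big(\frac{|I|}{2e}\Big)^{2N}.\tag{5.1}$$

### 5.1 The Single Ring Phase

In this subsection constants may depend on $V$ and $W$. Hölder's inequality gives $|{\rm tr}W|\le C\sum(1+\sigma_i^d)$, so (1.7) is normalizable for small $\epsilon$.

Moving the largest particle $\sigma\ge1$ into $[0,1]$ is a rank one change of $\phi$. It alters ${\rm tr}W$ by at most $C\sigma^d$. By (5.1),

$${\rm Prob}(\|\phi\|>\Lambda)\le N\int_{\Lambda^2}^\infty e^{-N[V(\sigma)-\max_{[0,1]}V-C|\epsilon|\sigma^d-2\log(2e\sigma)]}d\sigma.\tag{5.2}$$

For a suitable $\Lambda$ this tends to zero, uniformly in small $\epsilon$.

Condition on $T$ with $\|T\|\le\Lambda$. Then $U$ has the law (1.3) with $F=\epsilon\,{\rm tr}W$. The trace of a monomial of degree $k$ has second derivative at most $k^2\Lambda^k\|K\|_2^2$. So (1.4) holds with $\kappa=C\epsilon_0\le10^{-3}$ once $\epsilon_0$ is small. The bounds (2.5) and (4.3) are uniform in $T$. Hence every limit in law is almost surely rotationally invariant and satisfies (1.5).

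To pass to the averaged distribution, we show that all these rings share a circle. We use two known facts about $\epsilon=0$.

1. The empirical law of the $\sigma_i$ leaves any given neighborhood of its non-atomic equilibrium measure with probability at most $e^{-c'N^2}$, for some $c'>0$ and large $N$ [16].
2. The eigenvalue distribution converges in probability to a law whose support is the ring (1.2) [4].

The radii (1.2) are distinct, since the equilibrium measure is not a point mass. Fix $r_*$ strictly between them.

On $\|\phi\|\le\Lambda$, the densities (1.7) and (1.1) differ by a factor at most $2e^{C|\epsilon|N^2}$. Let $T'$ be a sample from (1.1), and order the entries of $T$ and $T'$. By the first fact, for any $\delta>0$ and all sufficiently small $\epsilon$, we have $\|T-T'\|_2\le\delta\sqrt N$ with probability tending to one. By (2.5), (2.7) and the second fact, every limit in law lies almost surely in any prescribed weak neighborhood of the unperturbed law, if $\epsilon_0$ is small enough.

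Such a limit has mass on both sides of $|z|=r_*$, so its ring is non-degenerate and contains that circle. Every limit point of the averaged distribution is a mixture of these laws. A mixture of rings with a common circle has a single ring as its support. This proves Theorem 2. ∎

### 5.2 The Split Phase

Let $\Pi$ be a diagonal projection of rank $k\ge N/2$. We use the CS decomposition of a Haar unitary [17]. It writes $U$ as a product of $N-k$ commuting plane rotations, placed between two independent Haar elements of $U(k)\times U(N-k)$. The squared sines $y_j\in[0,1]$ of the angles have density proportional to

$$\prod_{i<j}(y_i-y_j)^2\prod_jy_j^{2k-N}.$$

The singular values of the $k\times k$ block $\Pi U\Pi$ are the $\sqrt{1-y_j}$, completed by ones. In particular ${\rm tr}\,U\Pi U^\dagger\Pi=k-\sum y_j$.

Suppose all $y_j\le1-\ell^2$, and fix $0<r_1<r_2<\ell$. The matrix $U\Pi-z$ is block triangular. On $r_1\le|z|\le r_2$ its inverse is bounded in terms of $r_1,r_2,\ell$ alone. Now interpolate linearly from $\Pi$ to $T$. If $\|T-\Pi\|$ is small enough, no eigenvalue enters this annulus. So $UT$ has $N-k$ eigenvalues on its inner side and $k$ on its outer side.

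*A. Prescribed singular values.* Take $k=N/2$ and $F=-\kappa\,{\rm tr}\,U\Pi U^\dagger\Pi$. Commutation with an orthogonal projection does not increase $\|\cdot\|_2$, so

$$|\partial_K^2F|=\kappa\,\big|{\rm tr}\,[K,\Pi][K,U^\dagger\Pi U]\big|\le\kappa\|K\|_2^2.$$

Under $\mu$, the $y_j$ form a square Wishart ensemble with weight $e^{-2k\kappa y}$, conditioned to lie in $[0,1]$. The largest eigenvalue of the unconditioned ensemble converges in probability to the Marchenko–Pastur edge $2/\kappa$. For $\kappa>2$ the conditioning is therefore negligible, and $\max y_j$ stays away from $1$. The choice $T=\Pi+\delta(1-\Pi)$ with small $\delta$ proves Theorem 3(a).

*B. The sextic ensemble.* Take the potential of Theorem 3(b). Fix a small absolute $\delta>0$, then $g$ large, and then $\beta$ large. Each conclusion below holds with probability tending to one.

By (5.2), all $\sigma_i\le4$. Move a particle at distance at least $\delta$ from $\{0,1\}$ into $[0,1/\beta]$. The potential gains a factor $e^{N(c\beta\delta^2-1)}$. The commutator and Vandermonde terms lose at most $e^{CN(g+\log\beta)}$. Hence $\|T^2-\Pi\|\le\delta$ for a diagonal projection $\Pi$ of some rank $k$.

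To determine $k$, substitute $\sigma=x/\beta$ in the well at $0$ and $\sigma=1+x/\sqrt\beta$ in the well at $1$. The weight of rank $k$ is

$$\beta^{-(N-k)^2-k^2/2}\,e^{O(gN^2)}.$$

For the upper bound use $|x_i-x_j|\le(1+|x_i|)(1+|x_j|)$. For the lower bound restrict to $x_i\in[0,1]$ and use (5.1). Since $(N-k)^2+k^2/2=\frac13N^2+\frac32(k-\frac23N)^2$, large $\beta$ forces $N/2\le k\le5N/6$.

Given $T$, the density of $U$ is proportional to $\exp(2Ng\,{\rm tr}\,UT^2U^\dagger T^2)$. Move a particle $y_j\ge\frac12$ into $[\frac18,\frac14]$. This is a rank two change of $U$, so it raises the trace by at least $\frac14-C\delta\ge\frac18$. By (5.1), the loss in the Haar density is at most $e^{CN}$. For $g$ above an absolute constant, all $y_j$ are therefore below $\frac12$.

Finally $\|T-\Pi\|\le\sqrt\delta$. The interpolation argument applies with $\ell=1/\sqrt2$, $r_1=\frac14$ and $r_2=\frac12$. This proves Theorem 3(b). ∎

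## Appendix A. The Heat Flow on the Unitary Group

Here we prove Lemma 1. The map is the reversed heat flow of Kim and Milman [12], which has been studied for log-Lipschitz densities on manifolds and for convex matrix models [13]. We need a bound on the Hessian along the flow that is uniform in $N$.

Define $F_t$ by $e^{-NF_t}=e^{t\Delta/N}e^{-NF}$, so that

$$\partial_tF_t=\tfrac1N\Delta F_t-\|\xi\|_2^2.$$

From now on $\xi$ and $h$ refer to $F_t$. Phase invariance gives ${\rm tr}\,\xi=0$ and $h(i1)=0$. Let $\kappa_t$ be the maximum over $U$ of the operator norm of $h$, so that (2.2) holds with $\kappa_t$. Put

$$\alpha=\frac{\|h\|_{HS}}N,\qquad\mathcal E=\frac{\|\xi\|_2^2}N,\qquad\delta=\kappa e^{-t/4},$$

where $\|h\|_{HS}$ is the Hilbert–Schmidt norm of $h$ as an operator on $\mathfrak u$. We claim that

$$\kappa_t\le7\delta.\tag{A.1}$$

*A. Evolution of the Hessian.* Consider $q(U,K)=\partial_K^2F_t(U)$. Let $\mathcal R_A$ differentiate along the conjugation $K\mapsto e^{sA}Ke^{-sA}$, and put

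$$\mathcal D_A=\partial_A-\tfrac12\mathcal R_A,\qquad\Box=\partial_t-\frac1N\sum_a\mathcal D_a^2+2\mathcal D_\xi.$$

We have $(\partial_A-\mathcal R_A)q=\partial_K^2\partial_AF_t$, and $\Delta$ commutes with $\partial_K$. So both $\sum\partial_a^2q$ and $\sum(\partial_a-\mathcal R_a)^2q$ equal $\Delta q$. Averaging the two gives

$$\Delta q=\sum_a\big(\mathcal D_a^2+\tfrac14\mathcal R_a^2\big)q.$$

For hermitean $B$ define $j(B)=\frac1{2N}\sum_a\langle hA_a,\,BA_a+A_aB\rangle$. From (2.1),

$$\frac1{4N}\sum_a\mathcal R_a^2q=-q+j(K^\dagger K)+\frac1N\sum_a\langle hA_a,KA_aK\rangle.$$

By Cauchy–Schwarz, the last term has modulus at most $\alpha\|K\|_2^2$. From (2.2),

$$\partial_K^2\|\xi\|_2^2=2\mathcal D_\xi q+2\|hK\|_2^2+\tfrac12\|[K,\xi]\|_2^2.$$

Since $2+\pi^2/2<7$, we arrive at

$$\big|(\Box+1)q-j(K^\dagger K)\big|\le(\alpha+7\kappa_t^2)\|K\|_2^2.\tag{A.2}$$

*B. The partial trace and the gradient.* Let $B\ge0$ have trace one, and let $\mathcal R_A$ act on $B$ by conjugation. Then $j(B)$ is the mean of $q$ over a centered Gaussian $K\in\mathfrak u$ with covariance $A\mapsto(BA+AB)/2N$. This averaging commutes with $\Box$. By (2.1), the mean of $K^\dagger K$ is $\frac12B+\frac1{2N}1$. Also $|j(\frac1N1)|\le\alpha$. Averaging (A.2) therefore gives

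$$\big|(\Box+\tfrac12)j\big|\le\tfrac32\alpha+7\kappa_t^2.\tag{A.3}$$

Each $\partial_aF_t$, as a function of $U$ alone, is annihilated by $\Box$. With (2.1) and (2.2) this gives Bochner's formula

$$\Box\mathcal E=-2\alpha^2-\mathcal E.\tag{A.4}$$

*C. The maximum principle.* The flows of the $\mathcal D_a$ preserve the compact sets $U(N)\times\{\|K\|_2=1\}$ and $U(N)\times\{B\ge0,\ {\rm tr}B=1\}$. So the maximum principle for $\Box$ holds on them.

By (A.4), $\mathcal E\le\frac{\pi^2}4\kappa^2e^{-t}\le\frac52\delta^2$. Thus $\Sigma=3\delta-3\mathcal E/(4\delta)$ lies between $\delta$ and $3\delta$. Again by (A.4),

$$(\Box+\tfrac12)\Sigma\ge\frac34\delta+\frac{3\alpha^2}{2\delta}\ge\frac38\delta+\frac32\alpha.$$

Consider an initial time interval on which $7\kappa_t^2\le\frac38\delta$. At $t=0$ we have $|j|,|q|\le\kappa\le\Sigma$. Comparison with (A.3) gives $|j|\le\Sigma\le3\delta$ on the interval. Then (A.2) gives

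$$|(\Box+1)q|\le3\delta+\alpha+\tfrac38\delta\le(\Box+1)(\Sigma+4\delta).$$

Hence $|q|\le7\delta$, which is (A.1). It implies $7\kappa_t^2\le343\kappa\delta<\frac38\delta$, because $\kappa\le10^{-3}$. By continuity the interval extends to all $t\ge0$.

*D. The map.* The densities $e^{-NF_t}$ satisfy the continuity equation with velocity $\nabla F_t$. The flow $\Theta_t$ of this field therefore carries $\mu$ to $Z^{-1}e^{-NF_t}dU$, and it commutes with phases. It changes the length of tangent vectors at logarithmic rate at most $\kappa_t$. Its speed in operator norm is at most $\frac\pi2\kappa_t$.

At fixed $N$, all derivatives of $F_t$ decay exponentially. So $\Theta_t$ converges to a diffeomorphism $\Theta_\infty$ carrying $\mu$ to Haar measure. By (A.1), $\int_0^\infty\kappa_t\,dt\le28\kappa$, and $\Psi=\Theta_\infty^{-1}$ has all the stated properties. ∎
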